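\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\LARGE \bf Necessary and Sufficient Conditions for Persistency of Excitation\\ of Stochastic ReLU Plants under Optimal Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the optimal feedback for a ReLU network plant is persistently exciting with no reference or probing signal. The plant is a fully observed, incrementally stabilizable diffusion with known nondegenerate noise, a constant input matrix, and a drift given by a network of any depth. The cost is the long-run average of a positive definite quadratic form. We show that excitation is equivalent to a rank condition, built from one Riccati equation and the jumps of the Jacobian across activation borders. For a controllable single-input plant, the condition says only that the drift is not affine. We then construct one certainty equivalence controller that identifies every plant meeting the condition and has regret $O(\log T)$ almost surely along a single trajectory. It knows neither the architecture, the weights, the input matrix, nor a stabilizing feedback. The bound is asymptotic, its constant depends on the plant, and computational efficiency is not claimed. The order $\log T$ cannot be improved over this class, whereas no controller has regret $o(\sqrt T)$ on a set of linear plants of positive measure.
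\end{abstract}

\section{Introduction}

Parameter convergence in adaptive control rests on persistency of excitation, which is easy to assume and hard to verify. For linear systems, it follows from the spectrum of the reference input \cite{boyd}. For one hidden layer of step or ReLU activations, Lekang and Lamperski \cite{lekang} gave a geometric criterion. Their observation is that a linear relation among the features must hold on both sides of every activation border that the state crosses, and that comparing the two sides isolates a single coefficient. In their application, a reference input produces the crossings, and the hidden layer and linear part of the plant are known.

The harder case is regulation, where there is no reference and any probing signal has a cost. If the input matrix is unknown, then the input is itself a regressor. It is also a function of the state, so it may be linearly dependent on the other regressors, however thoroughly the state moves. This is the closed-loop identifiability problem \cite{gustavsson,borkar,polderman}. It always arises in linear-quadratic control, where the optimal feedback is linear. In discrete time it is known to force regret of order $\sqrt T$ \cite{simchowitz}, unless there is suitable prior knowledge of the system \cite{cassel,liu}.

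For nonlinear plants, regret of order $\sqrt T$, up to logarithms, is available when the features are known \cite{kakade}. Polylogarithmic regret has been obtained for linear dynamics with convex costs \cite{szpruch}, for smoothly parameterized nonlinear systems \cite{wang}, and for controlled diffusions \cite{blanchet}. These three works are the closest to ours. They treat episodic problems with a given parametric model, and they \emph{assume} that optimal policies are exciting. It has long been known that nonlinear feedback can restore identifiability \cite{gustavsson} and that plant nonlinearities can help parameter convergence \cite{lin}. The difficulty is that the optimal feedback is defined by a Hamilton--Jacobi--Bellman (HJB) equation which cannot be solved explicitly.

Our first contribution decides this question for every incrementally stabilizable ReLU plant with nondegenerate noise, and for every positive definite quadratic cost. We apply the border comparison of \cite{lekang} to the HJB equation, and obtain a necessary and sufficient rank condition. No genericity is involved. Our second contribution is a single controller, with no probing and no resets, whose regret is almost surely $O(\log T)$ on all such plants that meet the condition. It needs no bound on depth, width or weights. Our third contribution is a set of lower bounds. Together, the results show that for the single-input plant of \cite{lekang}, driven by noise and with all parameters unknown, one nonzero neuron makes logarithmic regret attainable, while $o(\sqrt T)$ is unattainable for almost every plant without one.

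Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:setup} defines the plants, the geometry and the controller. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation}
\label{sec:notation}

Time is written as a subscript. The Euclidean norm is $|x|$, and we set $\jx=(1+|x|^2)^{1/2}$ and $|u|_R^2=u^\top Ru$. The derivative in direction $z$ is $\partial_z$, the Laplacian is $\Delta$, and the quadratic variation of a martingale $Z$ is $[Z]$. The letters $c$ and $C$ denote positive deterministic constants, which may change between lines. In almost sure statements, the constants hidden in $O(\cdot)$ and the meaning of ``eventually'' may depend on the sample path.

\section{Setup}
\label{sec:setup}

\subsection{ReLU Plants}

A \emph{ReLU map} on $\R^n$ is a continuous function that is affine on each region of some finite hyperplane arrangement. These are exactly the functions computed by finite ReLU networks \cite{arora}. We consider
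\begin{equation}\label{plant}
dx_t=\big(F(x_t)+Bu_t\big)\,dt+d\xi_t ,
\end{equation}
where $x_t\in\R^n$ is observed, $u_t\in\R^\ell$, $F:\R^n\to\R^n$ is a ReLU map, and $\xi_t$ is a standard Brownian motion. Any known nonsingular noise covariance reduces to this by a change of coordinates. We write $G=(F,B)$, $G(x,u)=F(x)+Bu$, and
$$
\|G\|=\sup_{x,u}\frac{|G(x,u)|}{(1+|x|^2+|u|^2)^{1/2}} .
$$

For $L\ge1$, let $\Pc_L$ be the set of such pairs with $\|G\|\le L$ for which there are an $L$-Lipschitz feedback $\kappa$ with $\kappa(0)=0$ and a matrix $I\preceq H\preceq LI$ satisfying
\begin{equation}\label{stab}
(x-y)^\top H\big(G(x,\kappa(x))-G(y,\kappa(y))\big)\le-\frac{|x-y|^2}{L}
\end{equation}
for all $x,y$. This is what we mean by incremental stabilizability. From now on, a \emph{plant} is an element of some $\Pc_L$. For example, $F(x)=Ax+Bf(x)$ gives a plant for any ReLU map $f$ and any stabilizable pair $(A,B)$. The controller does not know $L$, $\kappa$ or $H$.

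\subsection{Optimal Feedback and Regret}

Fix $Q\succ0$ and $R\succ0$, and let $q(x,u)=x^\top Qx+|u|_R^2$ and $M=BR^{-1}B^\top$. The HJB equation for the long-run average of $q$ is
\begin{equation}\label{hjb}
\tfrac12\Delta V+F^\top\nabla V-\tfrac14\nabla V^\top M\nabla V+x^\top Qx=\lambda .
\end{equation}
Lemma~\ref{lem:hjb} in Appendix~\ref{app:hjb} gives a $C^2$ solution of quadratic growth. The optimal feedback is
$$
\pi(x)=-\tfrac12R^{-1}B^\top\nabla V(x).
$$
The optimal closed loop has generator $\Lc=\frac12\Delta+(F+B\pi)^\top\nabla$ and a unique invariant law $\mu$, which has full support. For any input, It\^o's formula gives
\begin{multline}\label{identity}
\int_0^Tq\,dt-\lambda T=\Rc_T+V(x_0)-V(x_T)\\+\int_0^T\nabla V(x_t)^\top d\xi_t ,
\end{multline}
where
$$
\Rc_T=\int_0^T|u_t-\pi(x_t)|_R^2\,dt .
$$
We call $\Rc_T$ the \emph{regret}. The other terms on the right of \eqref{identity} are present even when the plant is known.

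\subsection{Persistency of Excitation}

Let $\phi$ be a finite vector of linearly independent scalar ReLU maps. It may include the constant $1$ and the coordinates of $x$. When $B$ is unknown, the regressor under optimal feedback is $\Phi=(\phi,\pi)$. By ergodicity, almost surely
\begin{equation}\label{gram}
\lim_{T\to\infty}\frac1T\int_0^T\Phi(x_t)\Phi(x_t)^\top dt=\int\Phi\Phi^\top d\mu .
\end{equation}
Persistency of excitation here means that this Gramian is positive definite. We call the plant \emph{self-exciting} if this holds for every such $\phi$.

Since $\mu$ has full support, a plant fails to be self-exciting exactly when $v^\top\pi$ is a ReLU map for some $v\ne0$. A $C^1$ ReLU map is affine. Thus \emph{a plant is self-exciting if and only if $v^\top\pi$ is affine only for $v=0$.}

\subsection{Activation Geometry}

Choose an arrangement on whose regions $F$ is affine. A \emph{border} is a common face of dimension $n-1$ of two regions. Any two regions are joined by a chain of borders. If border $i$ lies in the hyperplane $w_i^\top x+b_i=0$, then by continuity the two adjacent pieces of $F$ differ by
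$$
\theta_i\,(w_i^\top x+b_i),\qquad\theta_i\in\R^n .
$$
We call the border \emph{active} if $\theta_i\neq0$. Let $W^\top$ and $\Theta$ have rows $w_i^\top$ and $\theta_i^\top$, with $i$ running over the active borders.

Let $Ax+a$ be any one affine piece of $F$. Differentiating \eqref{stab} at a point of its region where $\kappa$ is differentiable shows that $(A,B)$ is stabilizable. So there is a unique $P\succ0$ with
\begin{equation}\label{riccati}
A^\top P+PA-PMP+Q=0,
\end{equation}
and $A_c=A-MP$ is Hurwitz. Define
$$
\Xi=\begin{bmatrix}W^\top\\ \Theta P\end{bmatrix},\qquad
\Oc=\begin{bmatrix}\Xi\\ \Xi A_c\\ \vdots\\ \Xi A_c^{n-1}\end{bmatrix},
$$
with $\Oc=0$ if there is no active border.

\subsection{The Adaptive Controller}
\label{sec:controller}

A \emph{regular class} is a family of plants $G_p$, indexed by a compact set $\Kc\subset\R^d$, with the following two properties.
\begin{enumerate}
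\item For some $L$, called the \emph{size}, every $G_p$ is in $\Pc_L$ and needs at most $L$ hyperplanes, $\|G_p-G_{p'}\|\le L|p-p'|$, and both $d$ and the diameter of $\Kc$ are at most $L$.
\item For every $p\in\Kc$ and every sequence $p_r\in\Kc\setminus\{p\}$, the functions $(G_{p_r}-G_p)/|p_r-p|$ do not converge to zero almost everywhere on $\R^n\times\R^\ell$.
\end{enumerate}
The second property holds for any injective linear parameterization.

The controller is given a finite or countable list $\Mc_1,\Mc_2,\dots$ of regular classes with sizes $L_1,L_2,\dots$. Put $\omega_i=2^i(L_1+\dots+L_i)^3$, $\tau_0=0$, and
$$
\Ec_t=\int_0^t(1+|x_s|^2+|u_s|^2)\,ds,\quad \tau_j=\inf\{t:\Ec_t=2^j\}
$$
for $j\ge1$. The input is zero until the first update, at $\tau_1$. An update at time $\tau_j$ has two steps.
\begin{enumerate}
\item Choose $i\le j$ and $\Gh\in\Mc_i$ to minimize
\begin{multline}\label{ls}
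\int_0^{\tau_j}|\Gh(x_t,u_t)|^2dt-2\int_0^{\tau_j}\Gh(x_t,u_t)^\top dx_t\\+\omega_i2^{3j/4}.
\end{multline}
\item Apply the optimal feedback of $\Gh$ until the next update. This takes place at $\tau_{j'}$, where $j'$ is the least integer with $j'>j$ and $2^{j'}\ge j|x_{\tau_j}|^2$.
\end{enumerate}
This is certainty equivalence with least squares. The complexity penalty is in the tradition of \cite{barron}, and it has no effect if there is only one class. Updating when the data double is a standard device \cite{abbasi}. The extra waiting rule prevents instability caused by switching. We write $\Gh(t)$ for the model in use at time $t$.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Main Results}

\begin{theorem}\label{thm:rank}\textit{
Let $G$ be a plant and let $Q,R\succ0$. For $v\in\R^\ell$, the function $v^\top\pi$ is affine if and only if $\Oc BR^{-1}v=0$. Consequently, $G$ is self-exciting if and only if
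\begin{equation}\label{test}
\rank(\Oc B)=\ell .
\end{equation}}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

In particular, \eqref{test} does not depend on which affine piece is used.

\begin{corollary}\label{cor:cases}\textit{
A plant is self-exciting for all $Q,R\succ0$ in each of the following cases:
\begin{enumerate}
\item $\ell=1$, $(A,B)$ is controllable, and $F$ is not affine;
\item $\rank(W^\top B)=\ell$;
\item $\rank B=\ell$, and the span of the $\theta_i$ contains the range of $B$.
\end{enumerate}}
\end{corollary}
\begin{proof}
In case 1, $(A_c,B)$ is controllable and $W\ne0$, so $\Oc B\ne0$. Case 2 is immediate. In case 3, $\Theta PBv=0$ implies $v^\top B^\top PBv=0$, so $v=0$.
\end{proof}

\begin{theorem}\label{thm:regret}\textit{
Fix $n$, $\ell$ and $Q,R\succ0$. There is one list of regular classes such that, for every plant $G$ satisfying \eqref{test} and every $x_0$, the controller of Section~\ref{sec:controller} is defined for all time and almost surely achieves
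\begin{equation}\label{main}
\|\Gh(t)-G\|^2=O\Big(\frac{\log t}{t}\Big),\quad
\limsup_{T\to\infty}\frac{\Rc_T}{\log T}\le C_G ,
\end{equation}
where $C_G<\infty$ is deterministic.}

\textit{More generally, \eqref{main} holds for any list of regular classes and any listed plant $G=(F,B)$, provided that every listed plant $(F',B')$ with $F'-F$ affine satisfies \eqref{test}.}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

For the lower bounds, a controller is any measurable causal rule, possibly randomized, for which the closed loop has a weak solution with $\Ec_T<\infty$ for all $T$ on each plant considered. Regret on a plant is always measured against that plant's own optimal feedback.

\begin{theorem}\label{thm:lower}\textit{
Fix $Q,R\succ0$ and any controller.
\begin{enumerate}
\item Suppose that the plant $G$ violates \eqref{test} and that $\Rc_T=o(\sqrt T)$ almost surely on $G$. Then there are $\delta>0$ and plants $G^T$, with $G^T-G$ affine and $\|G^T-G\|=O(T^{-1/4})$, such that for large $T$ we have $\Rc_T\ge\delta\sqrt T$ on $G^T$ with probability at least $\delta$.
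\item The set of linear plants $(A,B)$ on which $\Rc_T=o(\sqrt T)$ almost surely has Lebesgue measure zero.
\item Let $(F,B)$ be any plant and let $z\neq0$ be in the range of $B$. The set of $s\in\R$ for which $\Rc_T=o(\log T)$ almost surely on the plant $(F(x)+szz^\top x,\,B)$ has Lebesgue measure zero.
\end{enumerate}}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part 1 is a local minimax bound. Parts 2 and 3 concern fixed plants, so they can be compared directly with Theorem~\ref{thm:regret}. Each case of Corollary~\ref{cor:cases} is preserved along the line in part 3. Hence no controller has regret $o(\log T)$ on all plants satisfying \eqref{test}.

\subsection{Proof Sketch}

If $v^\top\pi$ is affine, then so is $\partial_zV$ for $z=BR^{-1}v$. Differentiating \eqref{hjb} along such a direction removes the Laplacian, which was the only term that could absorb a jump in the Jacobian of $F$. Comparing the two sides of an active border then forces $w_i^\top z=0$ and $\theta_i^\top\nabla\partial_zV=0$. What remains is the Riccati equation on an invariant subspace, and this gives Theorem~\ref{thm:rank}.

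For Theorem~\ref{thm:regret}, compactness produces epochs in which the model in use nearly fits its own data. In such epochs the state visits every ball for a positive fraction of the time. Self-excitation then forces the model to be nearly correct, and keeps it so. The squared estimation error is of order $1/t$ on average, and the regret per unit time is quadratic in that error.

\subsection{Other Activation Functions}

Nonlinearity alone does not give Theorem~\ref{thm:rank}. Take $n=\ell=2$, $B=Q=R=I$, and $F(x)=-x+\psi(x)Jx$, where $J$ is skew-symmetric and $\psi$ is smooth with compact support. Then $V=(\sqrt2-1)|x|^2$ solves \eqref{hjb}, and the optimal feedback is linear. By Theorem~\ref{thm:rank}, a fully actuated ReLU plant with an active border never has a linear optimal feedback. Step activations make $F$ discontinuous and are not covered here.

\section{Examples}
\label{sec:examples}

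\subsection{A Known Hidden Layer}

The plant in \cite{lekang} has drift $F(x)=A_0x+B\Theta_0^\top\phi(x)$, where $\phi$ is a known vector of ReLU neurons with distinct hyperplanes. There, $A_0$ and $B$ are known. With noise as in \eqref{plant}, all three matrices can be learned during regulation.

\begin{corollary}\textit{
Suppose that $(A_0,B,\Theta_0)$ lies in a known compact set of triples, each having a stabilizable pair $(A_0,B)$ and $\rank B=\ell$. If the true $\Theta_0$ has rank $\ell$, then the controller with unpenalized least squares over this set almost surely identifies $(A_0,B,\Theta_0)$ and has regret $O(\log T)$.}
\end{corollary}
\begin{proof}
The parameterization by $(A_0,B,B\Theta_0^\top)$ is linear and injective, and by compactness the class lies in one $\Pc_L$. So it is regular. A model whose drift differs from $F$ by an affine map has the same matrix $B\Theta_0^\top$. The nonzero columns of this matrix are the model's vectors $\theta_i$, up to scale, and they span the range of its input matrix. Now apply case 3 of Corollary~\ref{cor:cases} and Theorem~\ref{thm:regret}.
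\end{proof}

For $\ell=1$ the condition is just $\Theta_0\ne0$. It holds for the unstable plant simulated in \cite{lekang}.

\subsection{Two Inputs and One Neuron}

Let $n=\ell=2$, $B=R=I$, and $F(x)=(\max\{x_1,0\},0)$. Using the piece $A=0$, we get $P=Q^{1/2}$, $A_c=-P$, and $W^\top=\Theta=[1\ \ 0]$. So \eqref{test} fails exactly when $Q$ is diagonal. In that case the second coordinate is a separate linear-quadratic problem. Any coupling in the cost lets the single neuron excite both inputs.

\section{Conclusion}
\label{sec:conclusion}

For incrementally stabilizable ReLU plants with nondegenerate noise and quadratic cost, a finite rank test decides whether the optimal feedback is persistently exciting. When the test is met, certainty equivalence learns the plant with logarithmic regret. The guarantee is asymptotic and is not uniform over plants. It also takes exact solutions of \eqref{hjb} and \eqref{ls} as available. Finite-time bounds, efficient approximations, degenerate noise and step activations remain to be treated.

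\appendices
\onecolumn

\section{The Optimal Control Problem}\label{app:hjb}

\subsection{Existence and Dependence on the Plant}

\begin{lemma}\label{lem:hjb}\textit{
For each $G\in\Pc_L$, equation \eqref{hjb} has a solution $(V,\lambda)$ with $V\in C^2$ and
\begin{equation}\label{Vbounds}
0\le\lambda\le C,\qquad c\jx^2\le V(x)\le C\jx^2,\qquad|\nabla V(x)|\le C\jx .
\end{equation}
If $(V',\lambda')$ is such a solution for $G'\in\Pc_L$, then $D=V'-V$ and $\varepsilon=\|G'-G\|$ satisfy
\begin{equation}\label{Vpert}
|\lambda'-\lambda|\le C\varepsilon,\qquad|D(x)-D(0)|\le C\varepsilon\jx^2,\qquad|\nabla D(x)|+|\pi'(x)-\pi(x)|\le C\varepsilon\jx^3 .
\end{equation}
The constants depend only on $L,n,\ell,Q,R$. In particular, $\lambda$ and $\pi$ are unique.}
\end{lemma}

\noindent\textit{Proof.} \emph{Existence.} For $\alpha\in(0,1]$, let $V_\alpha(x)=\inf\E\int_0^\infty e^{-\alpha t}q\,dt$ and $h=V_\alpha-\inf V_\alpha+1$. The feedback $\kappa$ keeps second moments bounded, so $\alpha\inf V_\alpha\le C$. Let $u$ be a control that is $\delta$-optimal from $x$, with $\delta\le1$. Its cost after time $t$ is at least $e^{-\alpha t}\inf V_\alpha$. Therefore
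\begin{equation}\label{early}
\E\int_0^te^{-\alpha s}q\,ds\le h(x)+Ct .
\end{equation}
From another initial state $x'$, use the control $u_t'=u_t+\kappa(x_t')-\kappa(x_t)$ and the same noise. By \eqref{stab},
$$
|x_t'-x_t|+|u_t'-u_t|\le Ce^{-ct}|x'-x| .
$$
By \eqref{early}, $\E\int_0^\infty e^{-(\alpha+c)t}q\,dt\le Ch(x)$. Using Cauchy--Schwarz and letting $\delta\to0$, we get
$$
h(x')-h(x)\le C|x'-x|\sqrt{h(x)}+C|x'-x|^2 .
$$
So $\sqrt h$ is $C$-Lipschitz.

Next, square the identity $x=x_t-\int_0^tG\,ds-\xi_t$, take expectations, and integrate over $t\in[0,1]$. With \eqref{early}, this gives $|x|^2\le Ch(x)$. Some point has $h\le2$, and it must lie in a ball of radius $C$. Hence $c\jx^2\le h\le C\jx^2$ and $|\nabla h|\le C\jx$, uniformly in $\alpha$.

By dynamic programming, $h$ is a viscosity solution of \eqref{hjb} with $\lambda$ replaced by $\alpha V_\alpha$ \cite[Ch.~4]{pham}. The gradient bound makes $\Delta h$ locally bounded. The interior $W^{2,p}$ and Schauder estimates \cite[Chs.~6 and 9]{gt} then give local $C^{2,1/2}$ bounds that are uniform in $\alpha$. A subsequential limit as $\alpha\to0$ solves \eqref{hjb} and satisfies \eqref{Vbounds}.

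Since $\Lc V=\lambda-q(x,\pi)\le C-cV$, the optimal closed loop satisfies
\begin{equation}\label{moment}
\E|x_t|^2\le C(1+e^{-ct}|x_0|^2).
\end{equation}
It is therefore a positive recurrent nondegenerate diffusion, which gives the stated properties of $\mu$.

\emph{Dependence on the plant.} The left side of \eqref{hjb} is the minimum over $u$ of $\frac12\Delta V+G(x,u)^\top\nabla V+q(x,u)$. Inserting each plant's feedback into the other plant's equation gives
$$
\Lc D\ge\lambda'-\lambda-C\varepsilon\jx^2,\qquad\Lc'D\le\lambda'-\lambda+C\varepsilon\jx^2 .
$$
Let $x_t$ and $y_t$ be the optimal closed loops of $G$ and $G'$, started at $x$ and $y$. By Dynkin's formula and \eqref{moment},
$$
\E D(x_t)-D(x)\ge t(\lambda'-\lambda)-C\varepsilon(t+\jx^2),\qquad
\E D(y_t)-D(y)\le t(\lambda'-\lambda)+C\varepsilon(t+\langle y\rangle^2).
$$
Letting $t\to\infty$ gives $|\lambda'-\lambda|\le C\varepsilon$. Subtracting the two inequalities gives
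\begin{equation}\label{Ddiff}
D(x)-D(y)\le\E\big(D(x_t)-D(y_t)\big)+C\varepsilon(t+\jx^2+\langle y\rangle^2).
\end{equation}

We now use the weighted metric of \cite{hairer}. Fix $t$ and $K$ so that $\E|x_t|^2\le|x|^2/2+K$ for all plants in $\Pc_L$, and put $s=|x|^2+|y|^2$. The drifts are locally bounded uniformly over $\Pc_L$, so the transition densities at time $t$ have a uniform positive lower bound on compact sets \cite{aronson}. Hence there is $\eta\in(0,1)$ such that, when $s\le8K$, we can couple $x_t$ and $y_t$ to agree with probability at least $\eta$.

Let $\beta=\eta/(2K)$ and $\varrho(x,y)=(2+\beta s)\one\{x\ne y\}$. If $s\le8K$, then $\E\varrho(x_t,y_t)\le2-\eta+\beta s/2$. If $s>8K$, then $\E\varrho(x_t,y_t)\le2+3\beta s/4$. In both cases,
\begin{equation}\label{contract}
\E\varrho(x_t,y_t)\le\gamma\varrho(x,y)\qquad(x\ne y)
\end{equation}
for a fixed $\gamma<1$. The Lipschitz constant $\mathrm{Lip}(D)$ with respect to $\varrho$ is finite by \eqref{Vbounds}, and \eqref{Ddiff} gives $\mathrm{Lip}(D)\le\gamma\,\mathrm{Lip}(D)+C\varepsilon$. This proves the second bound in \eqref{Vpert}.

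Finally, subtracting the two HJB equations gives
\begin{equation}\label{linear}
\tfrac12\Delta D+\big(F-\tfrac14M\nabla(V+V')\big)^\top\nabla D
=\lambda'-\lambda-(F'-F)^\top\nabla V'+\tfrac14\nabla V'^\top(M'-M)\nabla V' .
\end{equation}
The drift is bounded by $C\jx$ and the right side by $C\varepsilon\jx^2$. The interior gradient estimate, rescaled to the ball of radius $1/\jx$ about $x$, gives $|\nabla D(x)|\le C\varepsilon\jx^3$. The bound on $\pi'-\pi$ follows. \hfill$\blacksquare$

\medskip
A pointwise limit of affine functions is affine. So \eqref{Vpert} and compactness of the unit sphere in $\R^\ell$ show that \emph{the self-exciting plants form a relatively open subset of $\Pc_L$.}

\subsection{Occupation Times}

We use two consequences of the time-change representation of a continuous local martingale $Z$. Almost surely, $|Z_t|=O(1+[Z]_t^{3/5})$. Also, almost surely, if $Z$ is bounded below then it converges.

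\begin{lemma}\label{lem:occ}\textit{
(a) Let $dx_t=f_t\,dt+d\xi_t$, where $f$ is progressively measurable and, almost surely, $|f_t|\le C\langle x_t\rangle$ eventually. For every $r>0$ and every open ball $U$, there is $\eta=\eta(C,r,U)>0$ such that, almost surely and uniformly in $t'\le t$,
$$
\int_{t'}^t\one\{x_s\in U\}\,ds\ge\eta\int_{t'}^t\one\{|x_s|\le r\}\,ds-o(t).
$$
(b) Suppose that a controller has $\Rc_T=o(T)$ almost surely on a plant. Then, almost surely, $\limsup\Ec_T/T\le C$, and the empirical law of $x_t$ on $[0,T]$ converges weakly to $\mu$.}
\end{lemma}

\noindent\textit{Proof.} (a) For an integer $t_0$, set the drift to zero from the first time after $t_0$ at which the bound fails. Almost every path is unchanged for some $t_0$. So we may assume that the bound holds after a deterministic time.

Consider a Brownian motion started in $\{|x|\le r\}$. With probability bounded below, it stays in a fixed large ball for one unit of time and spends the second half of that time in $U$. The drift is bounded on the large ball. By Girsanov's theorem, the same statement holds for $x$, conditionally, from any stopping time at which $|x|\le r$.

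Let $a_i$ be the time spent in $\{|x|\le r\}$ during $[i,i+1]$, and let $a_i'$ be the time spent in $U$ during $[i,i+2]$. Stopping at the first visit to $\{|x|\le r\}$ in $[i,i+1]$ gives $\E(a_i'-2\eta a_i\mid\mathcal F_i)\ge0$ for some $\eta>0$. The claim follows from the strong law for bounded martingale differences, applied separately to even and odd $i$.

(b) The martingale in \eqref{identity} is $o(\Ec_T)$, and $V\ge0$. This gives the energy bound, and hence tightness of the empirical laws. For $\psi\in C_c^\infty$, It\^o's formula and $\int_0^T|u_t-\pi(x_t)|\,dt=o(T)$ give $\int_0^T\Lc\psi(x_t)\,dt=o(T)$. Using a countable dense family of such $\psi$, we find that every limit law $\nu$ satisfies $\int\Lc\psi\,d\nu=0$ for all $\psi\in C_c^\infty$. Such a law is invariant by Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ek}, so $\nu=\mu$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

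Define the subspace
$$
\Sc=\{z\in\R^n:\ \partial_zV\text{ is affine}\}.
$$
Since $v^\top\pi=-\frac12\partial_zV$ for $z=BR^{-1}v$, it suffices to prove that $\Sc=\ker\Oc$.

\subsection{Comparing the Two Sides of a Border}

Suppose that $\partial_zV$ is affine, with gradient $k$, on a ball inside one region. For small $s$, the function $V(x+sz)-V(x)$ is then locally affine in $x$, with gradient $sk$. Thus
$$
\nabla V(x+sz)=\nabla V(x)+sk,\qquad\Delta V(x+sz)=\Delta V(x).
$$
Evaluate \eqref{hjb} at $x+sz$ and differentiate at $s=0$. On the ball we get
\begin{equation}\label{diffhjb}
(\partial_zF)^\top\nabla V+k^\top F-\tfrac12k^\top M\nabla V+2z^\top Qx=0 .
\end{equation}

Now let $z\in\Sc$, and take an active border with data $(\theta,w,b)$. Substitute each of the two adjacent affine pieces of $F$ into the left side of \eqref{diffhjb}. This gives two $C^1$ functions on $\R^n$. Each vanishes on its own region, and so it vanishes together with its gradient on the border. The same is then true of their difference,
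$$
\Psi=(w^\top z)\,\partial_\theta V+(k^\top\theta)(w^\top x+b).
$$
Since $\partial_z\partial_\theta V=k^\top\theta$, on the border we have
$$
0=\partial_z\Psi=2(w^\top z)(k^\top\theta).
$$

Suppose that $w^\top z\ne0$. Then $k^\top\theta=0$, so $\partial_\theta V$ vanishes on the border and is constant in direction $z$. This direction is transverse to the border, so $\partial_\theta V=0$ on some ball inside a region. On that ball we may apply \eqref{diffhjb} with $(z,k)$ replaced by $(\theta,0)$:
$$
(\partial_\theta F)^\top\nabla V+2\theta^\top Qx=0 .
$$
The first term is constant in direction $\theta$. Hence $\theta^\top Q\theta=0$, which is impossible.

So $w^\top z=0$, and then $\nabla\Psi=0$ gives $k^\top\theta=0$. Write $k=2\Pi z$, where $\Pi:\Sc\to\R^n$ is linear. We have shown that
\begin{equation}\label{annihilate}
W^\top z=0,\qquad\Theta\Pi z=0\qquad(z\in\Sc).
\end{equation}

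\subsection{The Inclusion $\Sc\subset\ker\Oc$}

Following a chain of borders from the region of the piece $Ax+a$ shows that, for any vectors $z$ and $k$,
\begin{equation}\label{chain}
W^\top z=0\ \Rightarrow\ \partial_zF\equiv Az,\qquad\qquad\Theta k=0\ \Rightarrow\ k^\top F(x)\equiv k^\top(Ax+a).
\end{equation}
For $z\in\Sc$, put $A_\Sc z=Az-M\Pi z$. By \eqref{annihilate} and \eqref{chain}, equation \eqref{diffhjb} becomes
$$
(A_\Sc z)^\top\nabla V(x)=-2(\Pi z)^\top(Ax+a)-2z^\top Qx\qquad(x\in\R^n).
$$
The right side is affine, so $A_\Sc$ maps $\Sc$ into itself. Taking gradients gives
\begin{equation}\label{partial}
\Pi A_\Sc=-A^\top\Pi-Q\quad\text{on }\Sc .
\end{equation}

The form $z^\top\Pi z'=\frac12\partial_z\partial_{z'}V$ is symmetric on $\Sc$. It is positive definite because $V$ grows quadratically along every line. By \eqref{partial},
$$
2z^\top\Pi A_\Sc z=-(\Pi z)^\top M\Pi z-z^\top Qz<0\qquad(0\ne z\in\Sc),
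$$
so $A_\Sc$ is Hurwitz. Combining \eqref{partial} with \eqref{riccati} gives
$$
(\Pi-P)A_\Sc+A_c^\top(\Pi-P)=0\quad\text{on }\Sc .
$$
Both $A_\Sc$ and $A_c$ are Hurwitz, so this Sylvester equation forces $\Pi=P$ on $\Sc$. Thus $\Sc$ is $A_c$-invariant, and by \eqref{annihilate} it lies in $\ker\Xi$. Hence $\Sc\subset\ker\Oc$.

\subsection{The Inclusion $\ker\Oc\subset\Sc$}

Let $z\in\ker\Oc$. By \eqref{chain}, $\partial_zF\equiv Az$ and $z^\top PF(x)\equiv z^\top P(Ax+a)$. Differentiating \eqref{hjb} in the sense of distributions gives
$$
\Lc\,\partial_zV=-(Az)^\top\nabla V-2z^\top Qx .
$$
Every term other than the Laplacian is locally H\"older continuous, so $\partial_zV\in C^2$. Put $D_z(x)=\partial_zV(x)-2z^\top Px$. Using \eqref{riccati}, we obtain
$$
\Lc D_z=-D_{A_cz}-2z^\top Pa .
$$
The vector $z_t=e^{A_ct}z$ stays in $\ker\Oc$. Apply It\^o's formula to $D_{z_t}(x_t)$ along the optimal closed loop started at $x$. Since $|D_z(x)|\le C|z|\jx$, the local martingale that appears is a martingale, and
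$$
D_z(x)=\E D_{z_t}(x_t)+2\int_0^tz_s^\top Pa\,ds .
$$
As $t\to\infty$, the expectation tends to zero by \eqref{moment}, because $z_t\to0$. The integral does not depend on $x$. So $D_z$ is constant, and $z\in\Sc$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

The following lemma reduces the first statement of the theorem to the second.

\subsection{A List of All Self-Exciting Plants}

\begin{lemma}\label{lem:list}\textit{
For fixed $n,\ell,Q,R$, the set of self-exciting plants is a countable union of regular classes.}
\end{lemma}

\noindent\textit{Proof.} We use the following facts from \cite{vdd}. Semialgebraic equivalence relations have semialgebraic sets of representatives, and semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic sets are finite unions of $C^1$ cells. A semialgebraic function on an open set is $C^1$ outside a relatively closed semialgebraic set of lower dimension.

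There are countably many architectures, so fix one. Let $p$ collect its weights, its biases and the entries of $B$, and write $y=(x,u)$. The function $G_p(y)$ is continuous and semialgebraic in $(p,y)$. The map $p\mapsto G_p$ is locally Lipschitz in $\|\cdot\|$, and the number of hyperplanes needed is bounded. Choose a semialgebraic set $Y$ that contains exactly one parameter for each function represented.

We show by induction on $\dim Y$ that any semialgebraic set $Y$ on which $p\mapsto G_p$ is injective can be covered by countably many compact families that satisfy the definition of a regular class, except for membership in $\Pc_L$. A single point is trivial. By cell decomposition and a $C^1$ change of parameter, we may assume that $Y$ is open in $\R^d$.

Let $Z\subset Y\times\R^{n+\ell}$ be a relatively closed semialgebraic null set, outside which $G_p(y)$ is $C^1$. Let $Z_p$ be its fiber over $p$. Call $p$ \emph{bad} if $Z_p$ has interior, or if some unit vector $v$ satisfies $(\partial G_p(y)/\partial p)\,v=0$ for all $y\notin Z_p$. The bad set is semialgebraic, and by Fubini's theorem the points of the first kind form a null set.

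Suppose that the bad set has interior. Then on some open set every $Z_p$ is null, and $v=v(p)$ can be chosen to be $C^1$. Let $p(s)$ be an integral curve of $v$. By Fubini's theorem, for almost every $y$ the locally Lipschitz function $s\mapsto G_{p(s)}(y)$ has zero derivative almost everywhere. So $G_{p(s)}$ does not depend on $s$, contradicting injectivity. The closure of the bad set in $Y$ therefore has dimension less than $d$, and the induction hypothesis covers it.

The rest of $Y$ is a countable union of closed cubes. Take $p$ and a sequence $p_r\ne p$ in one cube. If a subsequence converges to a point other than $p$, property 2 follows from injectivity. Otherwise $p_r\to p$, and along a subsequence $(p_r-p)/|p_r-p|\to v$. The difference quotients then converge outside $Z_p$ to $(\partial G_p/\partial p)\,v$, which is continuous there and not identically zero. This completes the induction.

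Finally, for each integer $L$, the condition $G_p\in\Pc_L$ defines a closed subset of each cube, by the Arzel\`a--Ascoli theorem applied to $\kappa$. The self-exciting plants form a relatively open part of this subset, and hence a countable union of compact sets. \hfill$\blacksquare$

\subsection{Least Squares Bounds}

We now prove the second statement of the theorem. Write $G_*=(F_*,B_*)$ for the true plant and $\pi_*$ for its optimal feedback. By hypothesis and Theorem~\ref{thm:rank}, $G_*$ is self-exciting. Let $i_*$ be the first index with $G_*\in\Mc_{i_*}$, and put $\Mc=\Mc_1\cup\dots\cup\Mc_{i_*}$. This set is compact and lies in one $\Pc_L$. Constants may depend on $G_*$ and on these classes. Statements about sample paths hold almost surely.

We use Dudley's inequality \cite[Sec.~8.1]{vershynin} in the following form. Let $Z(p)$ be terminal values of continuous martingales started at zero, indexed by a subset of $\R^d$ of diameter at most $r$. Suppose that $[Z(p)-Z(p')]\le\sigma^2|p-p'|^2$. Then the increments are sub-Gaussian, $Z$ has a version continuous in $p$, and
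\begin{equation}\label{dudley}
\Big(\E\sup_{p,p'}|Z(p)-Z(p')|^8\Big)^{1/8}\le C\sqrt d\,\sigma r
\end{equation}
with an absolute constant $C$. In particular, \eqref{ls} has a measurable minimizer. By Girsanov's theorem, the laws of the path up to $\tau_j$ under different plants are equivalent. So one version of \eqref{ls}, as a function of the observed path, serves for all plants.

Let $Z_{ij}=\sup_{G\in\Mc_i}\big|\int_0^{\tau_j}G(x_t,u_t)^\top d\xi_t\big|$. By \eqref{dudley}, $\E Z_{ij}\le CL_i^32^{j/2}$. Hence
$$
\bar Z=\sum_{i,j}\frac{Z_{ij}}{\omega_i\,j^2\,2^{j/2}}<\infty .
$$
Put $\Lambda_j(G)=\int_0^{\tau_j}|(G-G_*)(x_t,u_t)|^2dt$. At an update with $j\ge i_*$, compare the chosen pair $(i,\Gh)$ with $(i_*,G_*)$ in \eqref{ls}. This gives
\begin{equation}\label{basic}
\Lambda_j(\Gh)+(\omega_i-\omega_{i_*})2^{3j/4}\le2\int_0^{\tau_j}(\Gh-G_*)^\top d\xi_t\le2\bar Z(\omega_i+\omega_{i_*})j^22^{j/2},
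\end{equation}
where the middle term is the continuous random field evaluated at $\Gh$. If $i>i_*$, then $\omega_i\ge2\omega_{i_*}$, and \eqref{basic} fails for large $j$. So, eventually,
\begin{equation}\label{fit}
\Gh\in\Mc,\qquad\Lambda_j(\Gh)\le C2^{3j/4}.
\end{equation}
In particular, $|u_t|\le C\langle x_t\rangle$ after finitely many updates. Gronwall's inequality then shows that $\tau_j\to\infty$, so the controller is defined for all time.

Let $T_k=\tau_{j_k}$ be the update times, and call $I_k=[T_k,T_{k+1}]$ the $k$th \emph{epoch}. Let $\Gh_k$, $V_k$, $\lambda_k$ and $\pi_k$ belong to the model used in that epoch. Put $h_k=\Ec_{T_{k+1}}$. The energy accumulated in $I_k$ is between $h_k/2$ and $h_k$, and $T_{k+1}\le h_k$. It\^o's formula gives $|x_t|^2=O(\Ec_t)$. So the waiting rule yields
\begin{equation}\label{wait}
|x_{T_k}|^2=o(h_k),\qquad h_{k+1}=O(h_k\log h_k).
\end{equation}
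Define the relative error of a model in epoch $k$ by
$$
e_k(G)=\Big(\frac1{h_k}\int_{I_k}|(G-G_*)(x_t,u_t)|^2dt\Big)^{1/2}.
$$
It is $1$-Lipschitz in $G$, and $e_k(G_*)=0$. By \eqref{fit} and \eqref{wait}, for each fixed $m\ge1$,
\begin{equation}\label{later}
e_k(\Gh_{k+m})^2\le Ch_{k+m-1}^{3/4}/h_k\to0 .
\end{equation}

Given $\varepsilon>0$, cover $\Mc$ by $m$ sets of diameter at most $\varepsilon$. Among any $m+1$ consecutive late models, two, say $\Gh_k$ and $\Gh_{k'}$ with $k<k'$, lie in the same set. Then $e_k(\Gh_k)\le e_k(\Gh_{k'})+\varepsilon$. With \eqref{later}, this proves
\begin{equation}\label{own}
\liminf_{k\to\infty}e_k(\Gh_k)=0 .
\end{equation}

\subsection{Consistency}

In epoch $k$, It\^o's formula and the HJB equation of the model give
\begin{equation}\label{itok}
dV_k(x_t)=\big(\lambda_k-q(x_t,u_t)+\nabla V_k^\top(G_*-\Gh_k)(x_t,u_t)\big)dt+\nabla V_k^\top d\xi_t .
\end{equation}
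The stochastic integrals over the epochs are increments of one local martingale with quadratic variation $O(\Ec_t)$. So the integral over $I_k$ is $o(h_k)$. Integrating \eqref{itok}, and using \eqref{Vbounds} and \eqref{wait}, we get
$$
0\le C|I_k|-ch_k+Ch_k\,e_k(\Gh_k)+o(h_k).
$$
Hence there is a deterministic $\varepsilon_0>0$ such that every late epoch with $e_k(\Gh_k)\le\varepsilon_0$ has length $|I_k|\ge ch_k$. Call these epochs \emph{good}.

The time spent outside $\{|x|\le r\}$ during $I_k$ is at most $h_k/r^2$. Take $r$ large and apply Lemma~\ref{lem:occ}(a) to the countably many balls with rational centers and radii. For every open ball $U$, we obtain a deterministic $c_U>0$ such that
\begin{equation}\label{visit}
\int_{I_k}\one\{x_t\in U\}\,dt\ge c_Uh_k\quad\text{for all late good epochs.}
\end{equation}

Now suppose that, along a subsequence of good epochs, $\Gh_k\to\bar G$, and that models $G_k'\to G'$ in $\Mc$ satisfy $e_k(G_k')\to0$. By \eqref{Vpert}, $\pi_k\to\bar\pi$ locally uniformly. If $(G'-G_*)(x,\bar\pi(x))$ were nonzero somewhere, it would be bounded away from zero on a ball, and \eqref{visit} would contradict $e_k(G_k')\to0$. Therefore $F'-F_*=(B_*-B')\bar\pi$. The left side is a ReLU map and the right side is $C^1$, so both are affine. We conclude:
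\begin{equation}\label{ident}
F'-F_*\text{ is affine, and if }\bar G\text{ is self-exciting, then }G'=G_* .
\end{equation}

First take a convergent subsequence realizing \eqref{own}, with $G_k'=\Gh_k$. By \eqref{ident}, $\bar F-F_*$ is affine. So $\bar G$ is self-exciting by hypothesis, and hence $\bar G=G_*$. Thus $\liminf\|\Gh_k-G_*\|=0$.

Next choose $\varepsilon_1\in(0,\varepsilon_0]$ so that every model in $\Mc$ at distance at most $\varepsilon_1$ from $G_*$ is self-exciting. The set $\mathcal J=\{k:\|\Gh_k-G_*\|\le\varepsilon_1\}$ is infinite, and its late epochs are good. Apply \eqref{ident} along subsequences of $\mathcal J$ with $G_k'=\Gh_{k+1}$, which is allowed by \eqref{later}. It shows that $\Gh_{k+1}\to G_*$ as $k\to\infty$ in $\mathcal J$. So $\mathcal J$ contains the successor of each of its large elements. It follows that
\begin{equation}\label{consistent}
\Gh_k\to G_*,\qquad\text{and all late epochs are good.}
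\end{equation}
The classes before $\Mc_{i_*}$ are compact and do not contain $G_*$. So eventually the chosen index is $i_*$.

\subsection{Higher Moments}

By \eqref{consistent}, the drift in \eqref{itok} is eventually at most $C-2c_0V_k$, for some $c_0>0$. Choose $\Gamma\ge1$ to bound the ratio of any two value functions of models in $\Mc$. Define
$$
Y_t=\min\{e^{c_0(t-T_k)},\Gamma\}\,V_k(x_t),\qquad T_k\le t<T_{k+1}.
$$
Since $|I_k|\to\infty$, the jumps of $Y$ are eventually nonpositive. Eventually, $Y_t$ is also comparable to $\langle x_t\rangle^2$, and
$$
dY_t\le(C-c_0Y_t)\,dt+dZ_t,\qquad d[Z]_t\le CY_t\,dt,
$$
for a continuous local martingale $Z$. For $m=3$ and $m=5$, It\^o's formula then gives, eventually,
\begin{equation}\label{powers}
dY_t^m\le(C-c_0Y_t^m)\,dt+dZ^{(m)}_t,\qquad d[Z^{(m)}]_t\le CY_t^{2m-1}dt .
\end{equation}

Multiply the case $m=5$ by $(1+t)^{-3/2}$ and integrate:
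$$
\frac{Y_t^5}{(1+t)^{3/2}}+c_0\int_{\tau_1}^t\frac{Y_s^5\,ds}{(1+s)^{3/2}}\le O(1)+\int_{\tau_1}^t\frac{dZ_s^{(5)}}{(1+s)^{3/2}} .
$$
The last local martingale is bounded below, so it converges. Hence both $Y_t^5$ and $\int_{\tau_1}^tY_s^5ds$ are $O(t^{3/2})$. It follows that $Z_t^{(3)}=o(t)$, and the case $m=3$ of \eqref{powers} gives
\begin{equation}\label{sixth}
\int_0^t\langle x_s\rangle^6ds\le Ct\quad\text{eventually.}
\end{equation}
We have also shown that $|x_t|^2=O(t^{3/10})$. Since $\tau_j\le2^j$, the waiting rule eventually gives $j'=j+1$. So eventually every $\tau_j$ is an update time, and $c2^j\le\tau_j\le2^j$.

\subsection{Uniform Excitation}

Write $\Mc_{i_*}=\{G_p:p\in\Kc\}$ and $G_*=G_{p_*}$. Let $U_1,U_2,\dots$ enumerate the balls with rational centers and radii. We claim that some integer $r$ has the following property. For every $p\in\Kc$, and every $\bar G\in\Mc$ with $\|\bar G-G_*\|\le1/r$,
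\begin{equation}\label{uniform}
|(G_p-G_*)(x,\bar\pi(x))|\ge|p-p_*|/r\quad\text{throughout one of }U_1,\dots,U_r .
\end{equation}

If not, take a counterexample $(p_r,\bar G_r)$ for each $r$. Then $p_r\ne p_*$. The pairs $(\tilde F_r,\tilde B_r)=(G_{p_r}-G_*)/|p_r-p_*|$ have bounded norm, and each $\tilde F_r$ is affine on the regions of a bounded number of hyperplanes. Normalize the coefficient vectors $(w,b)$ of these hyperplanes to unit length. Pass to a subsequence along which these vectors converge and $\tilde B_r\to\tilde B$. A limit with $w=0$ defines no hyperplane and is discarded.

Any compact subset of an open region of the limiting arrangement eventually lies in a single region of the $r$th arrangement. The corresponding affine pieces have bounded coefficients. So, along a further subsequence, $\tilde F_r$ converges locally uniformly off the limiting hyperplanes to a function $\tilde F$ that is affine on each region.

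By regularity of the class, $(\tilde F,\tilde B)\ne0$. Suppose that $\tilde F+\tilde B\pi_*$ vanished on all regions. Then $\tilde B\pi_*$ would be a ReLU map, and self-excitation would give $\tilde B=0$ and $\tilde F=0$. Hence $\tilde F+\tilde B\pi_*$ is bounded away from zero on some $U_i$ whose closure lies in one open region. On that ball, $\tilde F_r+\tilde B_r\bar\pi_r$ converges uniformly to it. This contradicts the choice of the counterexamples and proves \eqref{uniform}.

Apply \eqref{uniform} and \eqref{visit} in the epoch that ends at $\tau_j$. For all large $j$, we obtain
\begin{equation}\label{pe}
\Lambda_j(G_p)\ge c\,2^j|p-p_*|^2\qquad\text{for all }p\in\Kc .
\end{equation}

\subsection{Estimation Error and Regret}

Let $g(s)=s^{1/2}+s^{3/2}$, and for $l\ge0$ put
$$
\zeta_l=\sup_{p\ne p_*}\frac{\big|\int_{\tau_l}^{\tau_{l+1}}(G_p-G_*)^\top d\xi_t\big|}{g(2^{l/2}|p-p_*|)},
$$
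with $\zeta_l=0$ if $\Kc=\{p_*\}$. Apply \eqref{dudley}, conditionally on $\mathcal F_{\tau_l}$, on each set $\{p:2^{l/2}|p-p_*|\le2^r\}$ with $r\in\mathbb Z$. This gives
$$
\E(\zeta_l^8\mid\mathcal F_{\tau_l})^{1/8}\le C\sum_{r\in\mathbb Z}\frac{2^r}{g(2^{r-1})}\le C .
$$
By the strong law for martingale differences, $\sum_{l<J}\zeta_l^4\le CJ$ eventually.

Let $\hat p_j$ be the estimate made at $\tau_j$, and put $s_j=2^{j/2}|\hat p_j-p_*|$. For large $j$, \eqref{pe} and the first inequality in \eqref{basic} give
$$
cs_j^2\le2\sum_{l<j}\zeta_l\,g(2^{(l-j)/2}s_j)\le2g(s_j)\sum_{l<j}2^{(l-j)/4}\zeta_l .
$$
If $s_j\ge1$, then $g(s_j)\le2s_j^{3/2}$. So Jensen's inequality yields, in all cases,
$$
s_j^2\le1+C\sum_{l<j}2^{(l-j)/4}\zeta_l^4 .
$$
Summing from a sufficiently large random index $j_0$, we get
\begin{equation}\label{sum}
\sum_{j=j_0}^Js_j^2\le CJ\quad\text{eventually.}
\end{equation}
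In particular, $|\hat p_j-p_*|^2\le Cj2^{-j}$, which is the first claim in \eqref{main}.

By \eqref{Vpert} and \eqref{sixth}, the regret incurred on $[\tau_j,\tau_{j+1}]$ is eventually at most
$$
C|\hat p_j-p_*|^2\int_0^{2^{j+1}}\langle x_t\rangle^6dt\le Cs_j^2 .
$$
The regret before $\tau_{j_0}$ is finite. For large $J$, $\tau_J\le T$ implies $J\le C+\log_2T$. So \eqref{sum} gives the second claim in \eqref{main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Parts 1 and 2 use perturbations that leave the optimal closed loop unchanged, as in \cite{polderman,simchowitz}. The passage to almost every plant follows the idea that superefficiency is confined to null sets \cite{lecam}.

\subsection{Sensitivity of the Optimal Feedback}

Let $G$ be a plant, and let $\dot G=(\dot F,\dot B)$ with $\dot F$ affine. For small $\varepsilon$, the pairs $G_\varepsilon=G+\varepsilon\dot G$ lie in one $\Pc_L$, using the same $\kappa$ and $H$. Let $\pi_\varepsilon$ be the optimal feedback of $G_\varepsilon$.

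\begin{lemma}\label{lem:sens}\textit{
As $\varepsilon\to0$, the functions $(\pi_\varepsilon-\pi)/\varepsilon$ are precompact for locally uniform convergence. No limit point is identically zero if either (a) $\dot B\ne0$ and $\dot G(x,\pi(x))\equiv0$, or (b) $\dot G(x,u)=zz^\top x$ with $z\ne0$ in the range of $B$.}
\end{lemma}

\noindent\textit{Proof.} Normalize $(V_\varepsilon-V)/\varepsilon$ to vanish at the origin. By \eqref{Vpert}, \eqref{linear} and Schauder estimates, these functions are precompact in $C^2$ on compact sets. Each limit $D$ has at most quadratic growth and satisfies
$$
\Lc D=\text{constant}-\dot G(x,\pi(x))^\top\nabla V .
$$
The corresponding limit of $(\pi_\varepsilon-\pi)/\varepsilon$ is $-\frac12R^{-1}(\dot B^\top\nabla V+B^\top\nabla D)$.

In case (a), $\Lc D$ is constant. Dynkin's formula and \eqref{contract} give $\mathrm{Lip}(D)\le\gamma\,\mathrm{Lip}(D)$, so $D$ is constant. Also, $\dot B^\top\nabla V\not\equiv0$, because $V$ is not constant along any line.

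In case (b), suppose that $B^\top\nabla D\equiv0$. Then $\Lc D=\frac12\Delta D+F^\top\nabla D$, and both $\Delta D$ and $\nabla D$ are constant in direction $z$. So $\Lc D$ is piecewise affine on the line $x=sz$. Hence the $C^1$ function $s\mapsto s\,\partial_zV(sz)$ is piecewise affine, and therefore affine. It vanishes at $s=0$, so $\partial_zV(sz)$ is constant. This contradicts \eqref{Vbounds}. \hfill$\blacksquare$

\medskip
Let $\Rc^\varepsilon_T$ be the regret computed with $\pi_\varepsilon$ in place of $\pi$. Suppose that $\Rc_T=o(T)$ almost surely on $G$, and let $\varepsilon=\varepsilon(T)\to0$. By Lemma~\ref{lem:occ}(b), the empirical law on $[T/2,T]$ converges to $\mu$, which has full support. So, in either case of Lemma~\ref{lem:sens}, almost surely on $G$ and for large $T$,
\begin{equation}\label{separate}
(\Rc_T-\Rc_{T/2})+(\Rc_T^\varepsilon-\Rc_{T/2}^\varepsilon)\ge\frac12\int_{T/2}^T|\pi_\varepsilon(x_t)-\pi(x_t)|_R^2\,dt\ge c\,\varepsilon^2T .
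\end{equation}

We also need a change of measure. Suppose that an event $\Omega$, determined by time $T$, has probability at least $1/2$ on $G$, and that $\int_0^T|(G_\varepsilon-G)(x_t,u_t)|^2dt\le\Gamma$ on $\Omega$. The log-likelihood ratio is $Z_T-[Z]_T/2$, where $Z_t=\int_0^t(G_\varepsilon-G)^\top d\xi_s$. Stop $Z$ when $[Z]$ exceeds $\Gamma$ and apply Chebyshev's inequality. It shows that $\Omega\cap\{Z_T\ge-2\sqrt\Gamma\}$ has probability at least $1/4$ on $G$. Hence
\begin{equation}\label{change}
\mathbb P_{G_\varepsilon}(\Omega)\ge\tfrac14\exp\big(-2\sqrt\Gamma-\Gamma/2\big).
\end{equation}

\subsection{Part 1}

By Theorem~\ref{thm:rank}, $v^\top\pi$ is affine for some $v\ne0$. Take any $z\ne0$, and set $\dot G(x,u)=zv^\top(u-\pi(x))$, $\varepsilon=T^{-1/4}$ and $G^T=G_\varepsilon$. This is case (a). Almost surely on $G$,
$$
\int_0^T|(G_\varepsilon-G)(x_t,u_t)|^2dt\le C\varepsilon^2\Rc_T\to0,
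$$
while \eqref{separate} gives $\Rc_T^\varepsilon\ge c\sqrt T$ eventually. The claim follows from \eqref{change}.

\subsection{Parts 2 and 3}

Let $T=2^j$. For each part we define a parameter $p$, a map $\Psi_j$ of the parameter space, and a statistic $Y_j^p$ computed from the regret against plant $p$.

For part 2, let $p=(A,B)$ range over the controllable pairs, which form an open set of full measure. Let $\pi(x)=Kx$, where $K$ depends smoothly on $p$. Put
$$
\varepsilon=T^{-1/4},\qquad\Psi_j(p)=(A-\varepsilon BK,\ (1+\varepsilon)B),\qquad Y_j^p=\Rc_T/\sqrt T .
$$
This is case (a), with $\dot G(x,u)=B(u-Kx)$.

For part 3, let $p=s$. Every $s$ gives a plant, since the added term can be cancelled by feedback. Put
$$
\varepsilon=T^{-1/2},\qquad\Psi_j(s)=s+\varepsilon,\qquad Y_j^p=\Rc_T-\Rc_{T/2}.
$$
This is case (b).

In both parts, let $f_j(p)=\E_p\min\{1,Y_j^p\}$. The laws depend measurably on $p$ by Girsanov's formula. Suppose that the set in the statement has positive measure, and choose a compact subset $\Kc$ of positive measure. For $p\in\Kc$, we have $\sum_{j\le J}Y_j^p=o(J)$ almost surely. By bounded convergence,
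\begin{equation}\label{cesaro}
\frac1J\sum_{j\le J}\int_\Kc f_j(p)\,dp\to0 .
\end{equation}
The maps $\Psi_j$ tend to the identity in $C^1$ near $\Kc$. Since $\Kc$ is compact, the measure of $\Psi_j(\Kc)\setminus\Kc$ tends to zero. A change of variables shows that \eqref{cesaro} also holds with $f_j(\Psi_j(p))$ in place of $f_j(p)$, omitting finitely many $j$.

Now fix $p\in\Kc$ and write $p'=\Psi_j(p)$. There are $\Gamma>0$ and $\delta\in(0,1)$ such that, with probability tending to one on plant $p$,
$$
\int_0^T|(G_{p'}-G_p)(x_t,u_t)|^2dt\le\Gamma,\qquad Y_j^p+Y_j^{p'}\ge2\delta .
$$
Indeed, the integral is at most $C\varepsilon^2\Rc_T$ in part 2. In part 3 it is at most $C\varepsilon^2\Ec_T$, which is bounded by Lemma~\ref{lem:occ}(b). The second inequality follows from \eqref{separate}.

So for large $j$ there are two possibilities. Either $Y_j^p\ge\delta$ has probability at least $1/4$ on plant $p$, or \eqref{change} bounds from below the probability of $Y_j^{p'}\ge\delta$ on plant $p'$. Hence
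$$
\liminf_{j\to\infty}\big(f_j(p)+f_j(\Psi_j(p))\big)>0\qquad\text{for every }p\in\Kc .
$$
By Fatou's lemma, this contradicts \eqref{cesaro} and its shifted version. \hfill$\blacksquare$

\end{document}
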